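# The size of formulations implying the spanning tree inequalities for the critical node problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the quadratic model of the critical node problem due to Di Summa, Grosso and Locatelli, which has a valid inequality for every path of the graph and every tree on the nodes of that path. We ask how large a relaxation of this model must be in order to imply all these inequalities. Separating them is NP-complete, but on every graph with $N$ nodes they are implied by a linear program of size $N^{\log_2N+O(1)}$. This is optimal up to a constant factor in the exponent. For suitable graphs and budgets, every linear or semidefinite relaxation implying them has size $N^{\Omega(\log N)}$, even if their right-hand sides are multiplied by $N^\delta$ for a small constant $\delta>0$. For paths with at most $\ell$ nodes, the worst-case size is $N^{\Theta(\log\ell)}$. The semidefinite lower bounds use a recent lifting theorem of Kothari and Lin.

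**Keywords:** Critical Node Problem, Valid Inequalities, Extended Formulations, Semidefinite Relaxations

## 1 Introduction

In the *critical node problem* (CNP) we are given an undirected graph $G=(V,E)$ with $N$ nodes and a budget $K$. We have to delete $K$ nodes so that as many node pairs as possible are left with no path between them. This paper is about a family of valid inequalities for the CNP, which we call *tree inequalities*, and about the cost of imposing all of them.

The question comes from exact solution methods. Two nodes can be disconnected only if every path between them loses a node. The usual inequality expressing this counts all the deleted nodes of the path, although one is enough. If the model has variables for products of deletion variables, the surplus can be cancelled along a tree.

Arulselvan et al. [3] prove that the CNP is NP-hard and give an integer linear model. Andres et al. [2] study the facets of the related multi-separator polytope, which has no product variables.

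Di Summa, Grosso and Locatelli [9] introduce the quadratic model and the tree inequalities, which apply the bound of Hunter [13] and Worsley [21] to the nodes of a path. They generate cuts by first computing a shortest path and then a maximum spanning tree on its nodes. They do not discuss optimizing over the path and the tree together, and we know of no later work on this point.

For a single path, the compact spanning tree formulation of Martin [18] handles all the trees. The difficulty is that there are exponentially many paths.

Bazzi et al. [5] use monotone circuits to impose the knapsack cover inequalities approximately. Fiorini, Huynh and Weltge [10] strengthen a relaxation by passing it through a Boolean formula. Our upper bound applies their operation to a formula for connectivity. Karchmer and Wigderson [14] show that such monotone formulas need size $N^{\Omega(\log N)}$, but this does not limit other formulations. Indeed, the ordinary path inequalities have a formulation of polynomial size.

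Hrubeš [12] and Göös, Jain and Watson [11] relate extended formulations to Karchmer–Wigderson games. As in [11], we obtain a lower bound on size from a lower bound on degree. We pass from one to the other through the lifting theorems of Kothari, Meka and Raghavendra [16] for linear programs, and of Kothari and Lin [15] for semidefinite programs. The latter is a preprint that strengthens a theorem of Lee, Raghavendra and Steurer [17]. Our main technical work is the degree bound.

We proceed as follows. Section 2 describes the model. In Section 3 we show that separating the tree inequalities is NP-complete. We then show that those for paths with at most $\ell$ nodes are implied by a linear program of size $N^{\log_2\ell+O(1)}$, and that polynomial size suffices for all of them on graphs of bounded treewidth. In Section 4 we prove a worst-case lower bound of $N^{\Omega(\log\ell)}$ for linear and semidefinite relaxations. We also show that worst-case size $N^{\Omega(\log N)}$ is needed just to match, for all nonnegative weights on the node pairs, the bounds given by the semidefinite relaxation of [9] with all tree inequalities. The longer proofs are in the Appendix.

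## 2 Basic relaxations

We write $[m]=\{1,\dots,m\}$ and denote by $\mathcal P(i,j)$ the set of paths of $G$ between $i$ and $j$. For $S\subseteq V$, let $x^S$ be the incidence vector of $S$ and let $X^S=x^S(x^S)^\top$. Let $y^S_{ij}=1$ if every path in $\mathcal P(i,j)$ meets $S$, and $y^S_{ij}=0$ otherwise. When $|S|=K$, we call $(x^S,X^S,y^S)$ a *standard solution*. A *relaxation* is a convex set in the space of the variables $(x,X,y)$ that contains all standard solutions.

The relaxations of [9, Section 4] use a symmetric matrix $X$ and the constraints

$$X_{ii}=x_i,\qquad 0\le X_{ij}\le x_i,\qquad X_{ij}\ge x_i+x_j-1\qquad (i,j\in V),\tag{1}$$

$$\sum_{i\in V}x_i=K,\qquad \sum_{i\in V}X_{ij}=Kx_j\qquad(j\in V),\tag{2}$$

$$0\le y\le 1,\qquad y_{ij}=x_i+x_j-X_{ij}\qquad(ij\in E),\tag{3}$$

$$\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\succeq0.\tag{4}$$

Constraint (4) is omitted in the linear version.

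Let $ij\notin E$ and $P\in\mathcal P(i,j)$. Let $T$ be any tree with node set $V(P)$, whose edges need not belong to $G$. The corresponding *tree inequality*, which is inequality (52) of [9], is

$$y_{ij}\le h_T(x,X):=\sum_{v\in V(P)}x_v-\sum_{uv\in E(T)}X_{uv}.\tag{5}$$

Its *order* is $|V(P)|$. At a standard solution, $h_T$ is the number of components of the forest $T[S\cap V(P)]$, so (5) is valid.

Let $\mathcal B$ be the cone of triples $(\lambda,x,X)$ that satisfy (1) with the constant $1$ replaced by $\lambda$. Root $T$ at any of its nodes $r$, and let $\operatorname{par}(v)$ be the parent of $v$. Then on $\mathcal B$ we have

$$h_T(x,X)=x_r+\sum_{v\in V(P)\setminus\{r\}}\bigl(x_v-X_{v,\operatorname{par}(v)}\bigr)\ge x_r\ge0.\tag{6}$$

A set has a *linear formulation of size* $\tau$ if it is the projection of a polyhedron defined by $\tau$ inequalities and any number of equations. For a *semidefinite formulation of size* $\tau$, the inequalities are replaced by a linear matrix inequality of order $\tau$. Every linear formulation is also a semidefinite one of the same size.

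The *psd rank* of a matrix is the least order of positive semidefinite matrices $A_\alpha,B_\beta$ such that its entries are $\operatorname{tr}(A_\alpha B_\beta)$. The *nonnegative rank* is defined in the same way with diagonal matrices. We use the following standard form of the factorization theorem [22, 6].

**Lemma 1** *Let $Q$ have a semidefinite (respectively, linear) formulation of size $\tau$. If the affine functions $g_\alpha$ are nonnegative on $Q$ and the points $p_\beta$ lie in $Q$, then the matrix $(g_\alpha(p_\beta))$ has psd (respectively, nonnegative) rank at most $\tau+1$.*

## 3 Tree inequalities

### 3.1 Separation

The procedure of [9] chooses $P$ by minimizing $h_P$, that is, by taking the path itself as the tree. Only afterwards does it optimize $T$. This can miss a violated inequality.

**Example 1** *Let $G$ consist of the paths $s,1,2,t$ and $s,3,4,5,t$, and let $K=2$. Let $(x,X)$ be the combination of the sets $\{1,2\}$ and $\{3,5\}$ with weights $0.6$ and $0.4$, and let $y_{st}=0.6$. The two paths have $h_P=0.6$ and $h_P=0.8$, so the first one is chosen. By (6), no tree on it gives a violation. However, a tree on the second path that contains the edge $35$ has $h_T=0.4$.*

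The next proof adapts the familiar reduction for paths with few colors (see [7]).

**Proposition 2** *It is NP-complete to decide whether a rational point violates a tree inequality. This holds even if $G$ has treewidth 2 and the point satisfies (1)–(4) and all inequalities (5) with $T=P$.*

*Proof.* A path and a tree certify a violation, so the problem is in NP. Let $H$ be a graph with $n$ nodes and edges $e_1,\dots,e_m$, and let $k<\min\{m,n\}$. We reduce from the question of whether $H$ has a vertex cover of size at most $k$.

Take uncolored nodes $s=g_0,g_1,\dots,g_m=t$. For each edge $e_i=uv$, add two nodes adjacent to $g_{i-1}$ and $g_i$, one of color $u$ and one of color $v$. Attach colored leaves to $s$ until each of the $n$ color classes has exactly $K=m$ nodes. The resulting graph has treewidth 2.

Let $(x,X)$ be the average of $(x^S,X^S)$ over the color classes $S$. Define $y$ on $E$ by (3), set $y_{st}=(k+1)/n$, and set all remaining entries to zero. Then (1)–(4) hold, and (5) can fail only for the pair $s,t$.

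Let $P\in\mathcal P(s,t)$. The number $nh_T$ is the total number of components that the color classes induce in $T$. For $T=P$ it equals $m\ge k+1$. Its minimum over all trees is the number of colors on $P$, and is attained by a tree in which each color induces a connected subgraph. Since $P$ picks one end of each edge of $H$, a violated inequality exists if and only if $H$ has a vertex cover of size at most $k$. □

### 3.2 A linear formulation

Proposition 2 does not exclude a tractable relaxation that is *stronger* than the tree inequalities. By (6), we have $h_T\ge1$ as soon as one node of $P$ is known to be deleted. We use a formula to find such a node for all paths at once.

A *monotone formula* is a rooted tree of $\wedge$ and $\vee$ gates whose leaves are variables $x_v$ or the constant "true". The next construction is the operation of [10], written out with the disjunctive formulation of Balas [4].

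**Lemma 3** *Let $ij\notin E$ and $\mathcal P'\subseteq\mathcal P(i,j)$. Let $\varphi$ be a monotone formula with $\Lambda$ leaves that is true at $x^S$ whenever $y^S_{ij}=1$, and false at $x^{V\setminus V(P)}$ for every $P\in\mathcal P'$. Then some relaxation with a linear formulation of size $O(N^2\Lambda)$ satisfies (5) for all $P\in\mathcal P'$ and all $T$.*

*Proof.* For every gate or leaf $g$, introduce a vector $p^g=(\lambda^g,x^g,X^g)$. Impose the following constraints.

- At a leaf, $p^g\in\mathcal B$. If the leaf is the variable $x_r$, then also $x^g_r=\lambda^g$.
- At an $\wedge$ gate, $p^g$ equals the vector of each child.
- At an $\vee$ gate, $p^g$ is the sum of the vectors of the children.
- At the root $o$, we have $(1,x,X)-p^o\in\mathcal B$ and $y_{ij}\le\lambda^o$.

There are $O(N^2\Lambda)$ inequalities.

Consider a standard solution. If $y_{ij}=0$, set all the new vectors to zero. Otherwise $\varphi$ is true at $x$. Mark the root, every child of a marked $\wedge$ gate, and one true child of each marked $\vee$ gate. Setting $p^g=(1,x,X)$ for marked $g$ and $p^g=0$ elsewhere satisfies all the constraints. Hence the projection is a relaxation.

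Now fix $P\in\mathcal P'$ and $T$. We claim that $h_T(x^g,X^g)\ge\lambda^g$ whenever $g$ is false at $x^{V\setminus V(P)}$. A false leaf is a variable $x_r$ with $r\in V(P)$, so the claim follows from (6). A false $\wedge$ gate has a false child with the same vector. A false $\vee$ gate has only false children, and we add their inequalities. This proves the claim.

The root is false and $h_T$ is nonnegative on $\mathcal B$. Therefore $h_T(x,X)\ge h_T(x^o,X^o)\ge\lambda^o\ge y_{ij}$. □

**Proposition 4** *For every $G$, $K$ and $3\le\ell\le N$, there is a relaxation with a linear formulation of size $O(N^{\log_2\ell+6})$ that satisfies (1)–(3) and all tree inequalities of order at most $\ell$.*

*Proof.* We use the recursion of Savitch [20]. Let $\varphi^0_{ab}=x_a\vee x_b$ if $a=b$ or $ab\in E$, and let $\varphi^0_{ab}$ be "true" otherwise. Define

$$\varphi^{h+1}_{ab}=\bigwedge_{v\in V}\bigl(\varphi^h_{av}\vee\varphi^h_{vb}\bigr).$$

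By induction, $\varphi^h_{ab}$ is false at $x^S$ exactly when some walk from $a$ to $b$ with at most $2^h$ edges avoids $S$. For $h=\lceil\log_2\ell\rceil$, the formula has at most $2(2N)^h\le4N^{\log_2\ell+2}$ leaves. Apply Lemma 3 to each nonadjacent pair, and add (1)–(3). □

With $\ell=N$, this gives in time $N^{O(\log N)}$ a bound at least as good as the one obtained from (1)–(3) and all tree inequalities. Constraint (4) can be added at the cost of one semidefinite block of order $N+1$.

### 3.3 Graphs of bounded treewidth

On the graphs of Proposition 2, polynomial size is enough.

**Corollary 5** *Fix $w$. If $G$ has treewidth at most $w$, then some relaxation with a linear formulation of size polynomial in $N$ satisfies (1)–(3) and all tree inequalities.*

*Proof.* For $U\subseteq V$ and distinct $a,b\notin U$, we build a formula $\psi^U_{ab}$ that is false at $x^S$ exactly when some path from $a$ to $b$ with inner nodes in $U$ avoids $S$.

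There is a set $Z\subseteq U$ with $|Z|\le w+1$ such that every component $U'$ of $G[U\setminus Z]$ has at most $|U|/2$ nodes [19]. Cutting a path at its nodes in $Z$ shows that we may take

$$\psi^U_{ab}=\bigwedge_{(v_0,\dots,v_q)}\ \bigvee_{i=1}^q\Bigl(\varphi^0_{v_{i-1}v_i}\wedge\bigwedge_{U'}\psi^{U'}_{v_{i-1}v_i}\Bigr).$$

The first conjunction runs over the sequences with $v_0=a$, $v_q=b$ and distinct intermediate terms in $Z$.

Each $U'$ occurs at most $c$ times, where $c$ depends only on $w$. The recursion has at most $\log_2N+1$ levels, and the sets on each level are disjoint. Hence there are at most $2N(\log_2N+1)c^{\log_2N+1}$ leaves. Apply Lemma 3 to $\psi_{ij}^{V\setminus\{i,j\}}$ for each nonadjacent pair, and add (1)–(3). □

## 4 Lower bounds

In this section we show that the exponent in Proposition 4 has the right order. We first study one polynomial, and then realize its values as right-hand sides of tree inequalities.

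### 4.1 A polynomial of degree three

For an integer $d\ge2$, define

$$M=2d+1,\qquad k=160d,\qquad R=2^{k-1},\qquad L=RM,\qquad\Gamma=M+L.$$

Note that $\Gamma\le2^{162d}$.

Consider a binary string $z_0,\dots,z_L$ with $z_0=0$ and $z_L=1$. *Step* $i\in[L]$ joins positions $i-1$ and $i$, and it is a *change* if $z_{i-1}\ne z_i$. The steps form $R$ consecutive *rounds* of length $M$. Step $i=(j-1)M+c$, where $c\in[M]$, belongs to round $j$ and has *label* $c(i)=c$.

Using further binary variables $\xi_1,\dots,\xi_M$, let

$$\sigma(\xi,z)=\sum_{c=1}^M\xi_c+\sum_{i=1}^L\bigl(1-\xi_{c(i)}\bigr)(z_i-z_{i-1})^2.\tag{7}$$

This is a function of $n=\Gamma-1$ binary variables. Every string has a change, so $1\le\sigma\le\Gamma$. However, sums of squares of low degree cannot certify even a much weaker lower bound.

**Proposition 6** *On $\{0,1\}^n$, the function $\sigma-2^{-d}$ is not a sum of squares of polynomials of degree at most $d$.*

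*Proof.* See Section A.2. □

For an integer $m$ and a number $\theta\le1$, define a matrix $\Sigma_\theta$ as follows. Its rows are indexed by the vectors $\alpha\in[m]^n$, and its columns by the tuples $\beta$ of $n$ functions $\beta_i:[m]\to\{0,1\}$. Its entries are

$$\Sigma_\theta(\alpha,\beta)=\sigma\bigl(\beta_1(\alpha_1),\dots,\beta_n(\alpha_n)\bigr)-\theta,$$

where the first $M$ arguments are $\xi$ and the others are $z_1,\dots,z_{L-1}$.

**Proposition 7** *There are constants $C_0,\kappa>0$ such that, if $d\ge48$, $m\ge2^{C_0d}$ and $2^{1-d}\le\theta\le1$, then the nonnegative rank and the psd rank of $\Sigma_\theta$ are at least $m^{\kappa d}$.*

*Proof.* See Section A.3. □

### 4.2 The graph

The graph $G_{d,m}$ has the following nodes and edges.

- There is a node $s$, and a *selector* $u_{c,a}$ for each $c\in[M]$ and $a\in[m]$.
- There are *layers* $V_0=\{r\}$, $V_L=\{t\}$, and $V_i=\{v_{i,a}:a\in[m]\}$ for $0<i<L$.
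- For each $i\in[L]$, $v\in V_{i-1}$ and $v'\in V_i$, there is a *link* $e_{vv'}$ adjacent to $v$ and $v'$.
- Let $U$ be the set of all selectors and links. Each $u\in U$ is adjacent to a new node $\bar u$, called its *twin*.
- The nodes $s$ and $r$, the selectors and the twins form a clique.

The graph is connected and has at most $4\Gamma m^2$ nodes. We set $K=|U|$. Attaching extra leaves to $s$ affects none of the arguments below.

For a column $\beta$, give color $0$ to $r$, color $1$ to $t$, and color $\beta_{M+i}(a)$ to $v_{i,a}$. Let $S_\beta$ consist of the selectors $u_{c,a}$ with $\beta_c(a)=1$, the links whose two ends have different colors, and the twins of all other nodes of $U$. Then $|S_\beta|=K$.

Let $Y$ consist of the layer nodes of color $1$ and the links with both ends of color $1$. This set contains $t$ but not $s$, and all its neighbors outside $Y$ belong to $S_\beta$. Thus $y^{S_\beta}_{st}=1$.

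For a row $\alpha$, write $u_c=u_{c,\alpha_c}$. Write also $v_0=r$, $v_L=t$, $v_i=v_{i,\alpha_{M+i}}$ for $0<i<L$, and $e_i=e_{v_{i-1}v_i}$. Let $P_\alpha$ be the path

$$s,\ u_1,\dots,u_M,\ v_0,\ e_1,\ v_1,\dots,e_L,\ v_L.$$

Let $T_\alpha$ be the tree that joins each $e_i$ to $u_{c(i)}$, and joins the nodes $u_c$ and $v_i$ to $s$. If (1) holds and $x$ vanishes on $s$ and on the layers, then

$$h_{T_\alpha}(x,X)=\sum_{c=1}^Mx_{u_c}+\sum_{i=1}^L\bigl(x_{e_i}-X_{e_i,u_{c(i)}}\bigr).\tag{8}$$

Comparing (7) and (8), we obtain

$$h_{T_\alpha}(x^{S_\beta},X^{S_\beta})=\sigma\bigl(\beta_1(\alpha_1),\dots,\beta_n(\alpha_n)\bigr).\tag{9}$$

### 4.3 Size of the formulations

**Proposition 8** *There are constants $\delta>0$ and $\ell_0$ with the following property. For all $N\ge\ell\ge\ell_0$, there are a connected graph with $N$ nodes and a budget $K$ such that, for each $1\le\gamma\le\ell^\delta$, every linear or semidefinite formulation of a relaxation satisfying*

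$$y_{ij}\le\gamma\,h_T(x,X)\qquad\text{for all tree inequalities of order at most }\ell\tag{10}$$

*has size at least $N^{\delta\log_2\ell}$.*

*Proof.* Let $\eta=1/(4\max\{C_0,164\})$, $d=\lfloor\eta\log_2\ell\rfloor$ and $m=\lfloor N^{1/3}\rfloor$. If $\ell_0$ is large enough, then

$$d\ge48,\qquad 2^{d-1}\ge\ell^{\eta/2},\qquad m\ge N^{1/4}\ge2^{C_0d},\qquad4\Gamma\le\ell^{1/4}.$$

Hence $G_{d,m}$ has at most $N$ nodes, and we attach leaves to $s$ until it has exactly $N$. Each path $P_\alpha$ has $M+2L+2\le\ell$ nodes.

The affine functions $h_{T_\alpha}-y_{st}/\gamma$ are nonnegative on any relaxation satisfying (10). By (9), their values at the standard solutions of the sets $S_\beta$ form the matrix $\Sigma_{1/\gamma}$. If $\delta\le\eta/2$, then $1/\gamma\ge2^{1-d}$. Lemma 1 and Proposition 7 show that the size is at least $m^{\kappa d}-1\ge N^{\kappa d/4}-1$. This is at least $N^{\delta\log_2\ell}$ for a sufficiently small constant $\delta$. □

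Propositions 4 and 8 determine the worst-case size as $N^{\Theta(\log\ell)}$, for both linear and semidefinite formulations.

The factor $\ell^\delta$ is best possible up to the value of $\delta$. Indeed, by (6), constraints (1) and the path inequalities $y_{ij}\le\sum_{v\in V(P)}x_v$ imply (10) with $\gamma=\ell$. The path inequalities have a formulation of polynomial size, obtained from shortest path potentials.

### 4.4 Weighted node pairs

One might hope to do better by discarding the variables $X$ and asking only for equally good bounds. For the semidefinite relaxation this does not help. Let $Q^+$ be the set defined by (1)–(4) and all tree inequalities.

**Proposition 9** *For every $N\ge\ell_0$, there are a connected graph with $N$ nodes and a budget $K$ with the following property. Suppose that a convex set $Q$ in the space of the variables $y$ contains $y^S$ whenever $|S|=K$, and that*

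$$\sup_{y\in Q}q^\top y\le\max_{(x,X,y)\in Q^+}q^\top y\qquad\text{for all }q\ge0.$$

*Then every semidefinite formulation of $Q$ has size at least $N^{\delta\log_2N}$.*

*Proof.* Take the graph of Proposition 8 with $\ell=N$. Let $\mathcal F$ be the face of $Q^+$ on which $y_{u\bar u}=1$ for all $u\in U$. It contains the standard solutions of the sets $S_\beta$.

On $\mathcal F$ we have $x_u+x_{\bar u}=1+X_{u\bar u}\ge1$. Since $K=|U|$, constraint (2) forces $x_u+x_{\bar u}=1$ and $X_{u\bar u}=0$. It also forces $x$ to vanish outside $U$ and the twins.

Consider the vector with entry $-1$ in the first position, entry $1$ in positions $u$ and $\bar u$, and zero elsewhere. The quadratic form of the matrix in (4) vanishes at this vector, which therefore lies in the kernel. It follows that $X_{uv}+X_{\bar uv}=x_v$ for all $v\in V$.

Fix a row $\alpha$. Applying (3) to edges of the clique gives, on $\mathcal F$,

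$$y_{s\bar u_c}=1-x_{u_c},\qquad y_{\bar e_i,u_{c(i)}}=1-x_{e_i}+X_{e_i,u_{c(i)}}.$$

By (8) and (5), every point of $\mathcal F$ satisfies

$$\Psi_\alpha(y):=y_{st}+\sum_{c=1}^My_{s\bar u_c}+\sum_{i=1}^Ly_{\bar e_i,u_{c(i)}}=y_{st}+\Gamma-h_{T_\alpha}(x,X)\le\Gamma.$$

The points of $Q^+$ with $\Psi_\alpha\ge\Gamma+\frac12$ form a compact set disjoint from $\mathcal F$. On this set, $\sum_{u\in U}(1-y_{u\bar u})$ is bounded away from zero. Hence, for a sufficiently large $\lambda>0$, the inequality

$$\Psi_\alpha(y)+\lambda\sum_{u\in U}(y_{u\bar u}-1)\le\Gamma+\tfrac12$$

holds on all of $Q^+$. Its coefficients are nonnegative, so it also holds on $Q$. By (9), its slack at $y^{S_\beta}$ is $\Sigma_{1/2}(\alpha,\beta)$. We conclude as in Proposition 8. □

Size $N^{O(\log N)}$ is attained by adding (4) to the formulation of Proposition 4, so this bound is also tight up to a constant factor in the exponent.

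Two questions remain open. The proof of Proposition 9 uses (4), and we do not know the smallest linear program that matches the bounds given by (1)–(3) and (5) alone. Moreover, the budget in our examples grows as a power of $N$, and we have not determined the optimal size for small $K$.

# Appendix

## A Degree and rank bounds

The idea behind Proposition 6 is the following. A bounded polynomial of low degree cannot locate the only change of a string precisely enough to recognize its label. A certificate for $\sigma$ would therefore extend to $\xi=0$ as though no change were present.

Norms of vectors are Euclidean. The degree of a vector-valued function is the largest degree of its coordinates. We write $\chi_A(z)=(-1)^{\sum_{i\in A}z_i}$, and denote Fourier coefficients by $\hat F(A)$.

### A.1 Sorted strings

The next lemma is related to lower bounds for searching an ordered list; see [1] for quantum algorithms and [8] for polynomials. We need an estimate for vector-valued polynomials whose average over the positions is exponentially small.

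**Lemma 10** *Let $W=2^k$, and let $b^i\in\{0,1\}^W$ consist of $i$ zeros followed by ones. If $F$ is a vector-valued function on $\{0,1\}^W$ of degree at most $d$ with $\|F\|\le1$ everywhere, then*

$$\sum_{i=1}^W\|F(b^i)-F(b^{i-1})\|^2\le4d\,28^d\,(5/3)^k.$$

*Proof.* Let $D_iF(b)$ be the value of $F$ with $b_i$ set to $1$, minus its value with $b_i$ set to $0$. The sum to be bounded is $\sum_i\|D_iF(b^i)\|^2$.

We fill a block of length $2^h$ at random as follows. If $h=0$, we choose a uniform bit. If $h\ge1$, we fill the block with zeros with probability $1/8$, and with ones with probability $1/8$. With probability $3/4$ we split it into halves and fill them independently by the same rule. The resulting distribution $\mu_h$ has full support, and it gives each of the two constant strings probability at least $1/8$.

Let $Z$ be drawn from $\mu_k$. Call position $i$ *free* if the procedure reaches it as a block of length one. This happens with probability $(3/4)^k$.

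Condition on all the choices made at blocks of length greater than one. The free bits are then independent and uniform. The restriction $F'$ of $F$ to these bits has degree at most $d$, so Parseval's identity gives

$$\sum_{i\text{ free}}\mathbb E\|D_iF'\|^2=4\sum_A|A|\,\|\hat F'(A)\|^2\le4d.$$

Averaging over the conditioning, we obtain

$$\sum_{i=1}^W\mathbb E\bigl[\|D_iF(Z)\|^2\bigm|i\text{ is free}\bigr]\le4d\,(4/3)^k.\tag{11}$$

Now fix $i$ and condition only on $i$ being free. The other positions form blocks $B_0,\dots,B_{k-1}$ with $|B_h|=2^h$, which are the halves left behind on the way to $i$. These blocks are filled independently according to $\mu_0,\dots,\mu_{k-1}$. Each lies entirely on one side of $i$, so $b^i$ is constant on each of them.

For every $h$, choose an orthonormal basis of $L^2(\mu_h)$ that contains the function $1$. At a point $a$, the squares of the basis functions sum to $1/\mu_h(a)$. At a constant string, the squares of the nonconstant basis functions therefore sum to at most $7$.

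Every monomial of $D_iF$ involves at most $d$ blocks. Thus the expansion of $D_iF$ in the product basis uses only products with at most $d$ nonconstant factors. By the Cauchy–Schwarz inequality,

$$\|D_iF(b^i)\|^2\le\Bigl(\sum_{j\le d}\binom kj7^j\Bigr)\,\mathbb E\bigl[\|D_iF(Z)\|^2\bigm|i\text{ is free}\bigr].$$

The sum in parentheses is at most $28^d\sum_j\binom kj4^{-j}=28^d(5/4)^k$. Summing over $i$ and using (11) completes the proof. □

### A.2 Sums of squares

Here we prove Proposition 6. Suppose that $\sigma-2^{-d}=\|F\|^2$, where $F$ is vector-valued and has degree at most $d$. We identify $\xi$ with the set $I=\{c:\xi_c=1\}$. If all changes of $z$ have labels in $I$, then

$$\|F(I,z)\|^2=|I|-2^{-d}\le M.\tag{12}$$

Let $z^{j,c}$ be the string whose only change is the step with label $c$ in round $j$.

*Step 1: in some round, $F$ hardly depends on the label.* Fix $c<c'$ and $I\supseteq\{c,c'\}$. The $2R$ steps with label $c$ or $c'$ divide the positions $0,\dots,L$ into intervals $J_0,\dots,J_{2R}$.

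For $b\in\{0,1\}^{2R}$, let $z(b)$ equal $0$ on $J_0$, equal $b_i$ on $J_i$ for $0<i<2R$, and equal $1$ on $J_{2R}$. The last bit of $b$ is not used. The function $b\mapsto F(I,z(b))/\sqrt M$ has degree at most $d$, and by (12) its norm is at most $1$. Moreover, $z(b^{2j-2})=z^{j,c}$ and $z(b^{2j-1})=z^{j,c'}$. Since $2R=2^k$, Lemma 10 gives

$$\sum_{j=1}^R\|F(I,z^{j,c})-F(I,z^{j,c'})\|^2\le4dM\,28^d(5/3)^k.$$

Sum this over the at most $M^22^M$ choices of $(c,c',I)$, and divide by $R$. We find a round $j$ for which the functions $F_c(I)=F(I,z^{j,c})$ satisfy

$$\|F_c(I)-F_{c'}(I)\|\le\varepsilon\quad\text{whenever }c,c'\in I,\qquad\text{where }\varepsilon^2=8dM^3\,2^M\,28^d(5/6)^k.\tag{13}$$

Our choice of $k$ ensures that

$$3\sqrt M\,6^M\varepsilon<2^{-d}.\tag{14}$$

Indeed, (14) is equivalent to $72^2\,dM^4\,(72^2\cdot112)^d<(6/5)^k$. The left-hand side is less than $2^{13}\cdot2^{7d}\cdot2^{20d}\le2^{40d}$. The right-hand side exceeds $2^{k/4}=2^{40d}$.

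*Step 2: the functions $F_c$ are close to a single polynomial.* Expanding in the variables $1-\xi_1,\dots,1-\xi_M$, we have

$$F_c(I)=\sum_{A\subseteq[M]\setminus I}\pi_c(A),\qquad\pi_c(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}F_c([M]\setminus A'),$$

and $\pi_c(A)=0$ for $|A|>d$. If $c,c'\notin A$, then (13) gives $\|\pi_c(A)-\pi_{c'}(A)\|\le2^{|A|}\varepsilon$.

For each $A$ with $|A|\le d$, choose a label $c_A\notin A$. Define

$$\Phi(I)=\sum_{A\subseteq[M]\setminus I,\ |A|\le d}\pi_{c_A}(A).$$

This function has degree at most $d$. If $c\in I$, then $c$ lies outside every set $A$ in the sum, and hence

$$\|\Phi(I)-F_c(I)\|\le\sum_{A\subseteq[M]}2^{|A|}\varepsilon=3^M\varepsilon\le1.\tag{15}$$

*Step 3: extrapolation to the empty set.* Let $g(I)=\|\Phi(I)\|^2-|I|+2^{-d}$. For nonempty $I$, choose $c\in I$. Then (12) and (15) give

$$|g(I)|=\bigl|\,\|\Phi(I)\|^2-\|F_c(I)\|^2\bigr|\le3^M\varepsilon\,(2\sqrt M+1)\le3\sqrt M\,3^M\varepsilon.$$

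The degree of $g$ is at most $2d<M$, so $\sum_{I\subseteq[M]}(-1)^{|I|}g(I)=0$. Consequently,

$$2^{-d}\le g(\emptyset)\le\sum_{I\ne\emptyset}|g(I)|\le3\sqrt M\,6^M\varepsilon,$$

which contradicts (14). □

### A.3 From degree to rank

Here we prove Proposition 7. Expectations are uniform over the cube. We write $f_\rho=\sum_A\rho^{|A|}\hat f(A)\chi_A$. A *pseudodensity of degree* $2d$ is a function $D$ such that $\mathbb ED=1$ and $\mathbb E[Dg^2]\ge0$ for all $g$ of degree at most $d$.

**The psd rank.** We use the following result [15, Theorem 1.10], in which $C$ is an absolute constant.

> Let $f:\{0,1\}^n\to[0,1]$ and $2d\le n$. Suppose that a pseudodensity $D$ of degree $2d$ satisfies $\mathbb E[Df_\rho]<-\epsilon$, where $0<\rho<1$ and $0<\epsilon\le1$. Let $m\ge2n$, and let $p$ be an integer with $2\le p\le\lceil d/2\rceil$. Consider the matrix with entries $f(b_{\alpha_1},\dots,b_{\alpha_n})$, indexed by the sequences $\alpha_1<\dots<\alpha_n$ in $[m]$ and the strings $b\in\{0,1\}^m$. Its psd rank is at least
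> $$\left(\frac{2dm\log(1/\rho)}{Cnp\log^2p}\right)^{p/2}\frac{\epsilon}{2\|D\|_\infty\sqrt{\mathbb Ef}}.\tag{16}$$

The sums of squares of polynomials of degree at most $d$ form a closed cone in the space of functions of degree at most $2d$. Since $\sigma$ has degree $3$, Proposition 6 yields a linear functional $\mathcal L$ that is nonnegative on this cone and negative at $\sigma-2^{-d}$.

Any set $A$ with $|A|\le2d$ splits into sets $A_1,A_2$ of size at most $d$, and $(\chi_{A_1}\pm\chi_{A_2})^2=2\pm2\chi_A$. Hence $|\mathcal L(\chi_A)|\le\mathcal L(1)$. In particular $\mathcal L(1)>0$, and we normalize so that $\mathcal L(1)=1$. Then

$$D=\sum_{|A|\le2d}\mathcal L(\chi_A)\,\chi_A$$

is a pseudodensity of degree $2d$, with $\|D\|_\infty\le\Gamma^{2d}$ and $\mathbb E[D\sigma]<2^{-d}$.

The function $\sigma$ is a sum of $\Gamma$ functions with values in $\{0,1\}$, each depending on at most three variables. Hence $\sum_A|\hat\sigma(A)|\le3\Gamma$. Taking $\rho=1-2^{-d}/(18\Gamma)$, we obtain

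$$\bigl|\mathbb E[D(\sigma_\rho-\sigma)]\bigr|\le3(1-\rho)\cdot3\Gamma=2^{-d-1}.$$

Let $f=(\sigma-\theta)/\Gamma$, which takes values in $[0,1]$. Since $\theta\ge2^{1-d}$, we have $\mathbb E[Df_\rho]<-\epsilon$ for $\epsilon=2^{-d-1}/\Gamma$.

Apply the theorem with $p=\lceil d/2\rceil$. The quantities $n$, $p$, $1/\epsilon$ and $1/\log(1/\rho)$ are all at most $2^{O(d)}$, and $\|D\|_\infty\le2^{O(d^2)}$. Thus (16) is at least $m^{d/4}2^{-C_1d^2}$ for an absolute constant $C_1$. If $C_0$ is large enough, then $m\ge2n$ and this bound is at least $m^{d/8}$.

The matrix in the theorem is a submatrix of $\Sigma_\theta/\Gamma$: take the increasing rows $\alpha$, and the columns in which all the functions $\beta_i$ coincide. This proves the claim for the psd rank.

**The nonnegative rank.** This rank is at least the psd rank. We give a second derivation, so that the linear case of Proposition 8 does not depend on the preprint [15].

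Let $\deg_+(f)$ be the least $e$ such that $f$ is a sum of nonnegative functions of at most $e$ variables each. The following is [16, Theorem 1.7], with absolute constants $c',C'>0$ and an explicit Boolean function $g$ of two strings of $b$ bits.

> Let $f$ be a nonnegative function of $n'$ bits with $\mathbb Ef=1$, and let $b\ge C'\log n'$. The matrix with entries $f(g(a_1,a'_1),\dots,g(a_{n'},a'_{n'}))$, indexed by $a,a'\in(\{0,1\}^b)^{n'}$, has nonnegative rank at least $2^{c'b(\deg_+(f+1/n')-8\deg f)}$.

Let $\mu=\mathbb E(\sigma-\theta)$, so that $0<\mu\le\Gamma$. Let $f=(\sigma-\theta)/\mu$, and add unused variables until there are $n'=2^d\Gamma$ of them. Then

$$\mu\,(f+1/n')=\sigma-\theta'\qquad\text{with }\theta'=\theta-\mu/n'\ge2^{-d}.$$

A nonnegative function of at most $d$ variables is the square of a polynomial of degree at most $d$. Proposition 6 therefore gives $\deg_+(f+1/n')>d$.

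Take $b=\lfloor\log_2m\rfloor$, which is at least $C'\log n'$ if $C_0$ is large enough. Since $\deg f=3$ and $d\ge48$, the theorem gives nonnegative rank at least $2^{c'b(d-24)}\ge m^{c'd/4}$.

Finally, identify $\{0,1\}^b$ with a subset of $[m]$, and put $\alpha_i=a_i$ and $\beta_i=g(\cdot,a'_i)$, extended arbitrarily to $[m]$. This shows that the matrix in the theorem is a submatrix of $\Sigma_\theta/\mu$, up to repeated rows and columns. Proposition 7 follows with $\kappa=\min\{1/8,c'/4\}$. □
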